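# SHARP DEPENDENCE OF THE DISCRETIZATION ERROR FOR THE STATE ON THE NUMBER AND SEPARATION OF POINTWISE STATE CONSTRAINTS IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear-quadratic control problem for Poisson's equation on a convex polygon. The state is constrained in at most $N$ points of a fixed interior subdomain, with mutual distances at least $\delta$. For linear finite elements, the error in the optimal state is known to be almost $\mathcal O(h^2)$, with a constant that depends on the points. We determine this dependence for quasi-uniform meshes, bounded data and a uniform Slater condition. For $N\ge3$ and small $h$ and $\delta$, the worst case $L^2$-error over all such problems is
$$\min\{h,\ h^2N^{1/2}\delta^{-1},\ h^2\delta^{-3/2}\}$$
up to powers of $|\ln h|$. In particular, the number of constraints ceases to matter once it exceeds $1/\delta$. The upper bound rests on a sharp gradient estimate for planar thin plate splines that does not involve the number of nodes. The lower bound uses nearly collinear points and state bounds, both adapted to the mesh.

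## 1. Introduction

This paper deals with the finite element error in the optimal state of elliptic control problems with pointwise state constraints. In two dimensions, the optimal controls converge with almost first order, see [5, 14] and, for later refinements, [1, 3]. The states inherit this order. Going beyond it requires a duality argument, which is delicate for variational inequalities, cf. the counterexamples for the obstacle problem in [4].

For a fixed finite set of equality constraints, almost second order was proven by Leykekhman, Meidner and Vexler [13]. Neitzel and Wollner [16] extended this to inequality constraints and allowed the set $\mathcal B=\{x_i\}$ of constraint points to vary with the mesh. They compare the problem

$$(\mathbb P^N)\qquad \min\ \tfrac12\|u-u^d\|^2+\tfrac\alpha2\|q\|^2\quad\text{s.t.}\quad\begin{cases}(\nabla u,\nabla\varphi)=(q,\varphi)&\forall\varphi\in H_0^1(\Omega),\\ u_i^-\le u(x_i)\le u_i^+&\forall x_i\in\mathcal B,\end{cases}$$

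posed on $L^2(\Omega)\times H^1_0(\Omega)$, with the problem $(\mathbb P_h)$ in which $H_0^1(\Omega)$ is replaced by the space of linear finite elements. The $x_i$ need not be vertices of the mesh. In two dimensions, [16, Theorem 19] states that
$$\|\bar u_N-\bar u_h\|\le C_{h,N}\,h^2(|\ln h|+1)^3,$$
where $C_{h,N}$ is determined by the multipliers of a dual problem. This constant is shown there to be bounded for fixed $\mathcal B$ and for weakly active constraints.

We ask how large the constant really is if $\mathcal B$ has at most $N$ points with mutual distances at least $\delta$. Inserting the bump functions from the proof of [16, Theorem 20] into [16, Lemma 16], with $\theta=0$, gives $C_{h,N}\le C\sqrt N/\delta$. This can be as large as $\delta^{-2}$. We show that the correct size is
$$\lambda=\lambda(N,\delta):=\min\{N^{1/2}\delta^{-1},\ \delta^{-3/2}\}.\tag{1.1}$$

More precisely, let $\ell_h=1+|\ln h|$. For interior points, bounded data, a uniform Slater condition and quasi-uniform meshes, Theorem 14 gives
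$$\|\bar u_N-\bar u_h\|\le C\min\{h\ell_h,\ \lambda h^2\ell_h^2\}.$$
By Corollary 17, this is attained up to logarithms on every sufficiently fine mesh, for all $N\ge3$ and all small $\delta$, by a problem that depends on the mesh. If $\delta=h^\beta$ with $\beta>0$ and $N$ is unrestricted, the exact worst case order is thus $\max\{1,2-3\beta/2\}$. The previous estimates give $\max\{1,2-2\beta\}$. The multipliers behave differently. On sufficiently fine meshes their constant is $N/\delta^2$ up to logarithms, for all $3\le N\le\delta^{-2}$.

The main work lies in the bound $\delta^{-3/2}$. We use a sign-constrained dual problem modeled on the one in [16], and bound its multipliers by a Lebesgue constant of thin plate spline interpolation on its active set. Bounds for Lebesgue constants of kernel interpolation were obtained in [10] for quasi-uniform nodes in settings without boundary, building on decay estimates of Matveev. Nodes of slowly varying density are treated in [9], and the bound in [6] grows with the square root of the number of nodes. An active set, however, can be any subset of $\mathcal B$. Theorem 6 provides the estimate needed for such sets. Its starting point is Miranda's observation [15] that $|\nabla s|^2-s\Delta s$ is subharmonic if $s$ is biharmonic in the plane.

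Sections 2 and 3 describe the two optimization problems, and Section 4 collects auxiliary estimates. Section 5 contains the result on splines and can be read on its own. The error estimate is derived in Section 6, and its sharpness in Section 7.

## 2. The Problem $(\mathbb P^N)$ and its Properties

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, let $\Omega_0\Subset\Omega$ be open and nonempty, and let $\alpha>0$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $S$ for the solution operator of the state equation.

A set is *$\delta$-separated* if distinct points of it have distance at least $\delta$. For a finite set $\mathcal B=\{x_i\}$, let $\mathcal M_{\mathcal B}$ be the space of combinations $\mu=\sum_i\mu_i\delta_{x_i}$ of Dirac measures, with norm $|\mu|_{\mathcal M}=\sum_i|\mu_i|$.

**Definition 1.** Let $N\ge1$ and $0<\delta\le1$. A problem $(\mathbb P^N)$ belongs to the class $\mathcal C(N,\delta,M)$ if $\mathcal B\subset\Omega_0$ is $\delta$-separated and has at most $N$ points, and if there are $q_\tau\in L^2(\Omega)$ and $\tau>0$ with
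$$u_i^-+\tau\le Sq_\tau(x_i)\le u_i^+-\tau\quad\forall x_i\in\mathcal B,\qquad \|u^d\|+\|q_\tau\|+\tau^{-1}\le M.$$

Outside Section 5, the positive constants $c$, $C$, $h_0$ depend only on $\Omega$, $\Omega_0$, $\alpha$, $M$ and the regularity constants of the meshes.

As in [1], we eliminate the control. On $W=H^2(\Omega)\cap H_0^1(\Omega)$, the form
$$a(u,v)=\alpha(\Delta u,\Delta v)+(u,v)$$
induces a norm $\|\cdot\|_a$ equivalent to the $H^2$-norm. For an $L^2$-function or a measure $\mu$, define $K\mu\in W$ by $a(K\mu,v)=\langle\mu,v\rangle$ for all $v\in W$.

**Lemma 2.** *A problem in $\mathcal C(N,\delta,M)$ has a unique optimal state $\bar u_N$. A feasible $u\in W$ is optimal if and only if $u=K(u^d+\mu)$ for some $\mu\in\mathcal M_{\mathcal B}$ with*
$$\mu_i>0\Rightarrow u(x_i)=u_i^-,\qquad \mu_i<0\Rightarrow u(x_i)=u_i^+.\tag{2.1}$$
*This multiplier $\mu=\bar\mu_N$ satisfies $|\bar\mu_N|_{\mathcal M}\le C$.*

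*Proof.* We minimize $\frac12a(u,u)-(u^d,u)$ under finitely many continuous affine constraints, so the Karush–Kuhn–Tucker conditions are necessary and sufficient. Comparison with $u_\tau=Sq_\tau$ gives $\|\bar u_N\|_a\le C$. By (2.1),
$$\tau|\bar\mu_N|_{\mathcal M}\le\langle\bar\mu_N,u_\tau-\bar u_N\rangle=a(\bar u_N,u_\tau-\bar u_N)-(u^d,u_\tau-\bar u_N)\le C.\qquad\square$$

## 3. The Problem $(\mathbb P_h)$ and its Properties

Consider a shape regular, quasi-uniform family of triangulations of $\Omega$ with maximal element diameter $h$. Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions, $I_h$ the nodal interpolation, $R_h$ the Ritz projection, and $S_h=R_hS$. We use the standard estimate
$$\|(S-S_h)f\|+h\|(S-S_h)f\|_{L^\infty(\Omega)}\le Ch^2\|f\|.\tag{3.1}$$
We also use the interior estimate [18, Theorem 5.1]. If $\Omega_0\Subset\Omega_1\Subset\Omega$, $w\in W$ and $h\le h_0$, then
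$$\|w-R_hw\|_{L^\infty(\Omega_0)}\le C\ell_h\|w-I_hw\|_{L^\infty(\Omega_1)}+C\|w-R_hw\|.\tag{3.2}$$

The control in $(\mathbb P_h)$ is not discretized explicitly, cf. [11]. The cheapest control that produces $u_h\in V_h$ is $-\Delta_hu_h\in V_h$, where $\Delta_h$ is the discrete Laplacian. Accordingly, define $K_h\mu\in V_h$ by
$$\alpha(\Delta_hK_h\mu,\Delta_hv)+(K_h\mu,v)=\langle\mu,v\rangle\qquad\forall v\in V_h.$$

**Lemma 3.** *For a problem in $\mathcal C(N,\delta,M)$ and $h\le h_0$, Problem $(\mathbb P_h)$ has a unique optimal state $\bar u_h$. A feasible $u\in V_h$ is optimal if and only if $u=K_h(u^d+\mu)$ for some $\mu\in\mathcal M_{\mathcal B}$ with (2.1). Every such multiplier $\mu=\bar\mu_h$ satisfies $|\bar\mu_h|_{\mathcal M}\le C$.*

*Proof.* By (3.1), the state $S_hq_\tau$ satisfies the constraints with margin $\tau/2$. Moreover, $\|\Delta_hS_hq_\tau\|\le\|q_\tau\|$. The proof of Lemma 2 now applies. $\square$

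## 4. Auxiliary Results

The first lemma consists of estimates of a familiar type, cf. [13].

**Lemma 4.** *Let $h\le h_0$, $f\in L^2(\Omega)$, and $\mu\in\mathcal M_{\mathcal B}$ with $\mathcal B\subset\Omega_0$. Then*
$$\|(K-K_h)f\|\le Ch^2\|f\|,\qquad\|(K-K_h)f\|_{L^\infty(\Omega_0)}\le Ch^2\ell_h\|f\|,$$
$$\|(K-K_h)\mu\|+\|(K-K_h)\mu\|_{L^\infty(\Omega_0)}\le Ch^2\ell_h^2|\mu|_{\mathcal M}.$$

*Proof.* We first prove the same estimates for $T-T_h$, where $T=S^2$ and $T_h=S_h^2$. We have
$$(T-T_h)f=(Tf-R_hTf)+S_h(S-S_h)f,$$
and $Tf$ is locally in $H^4\subset C^2$. Hence (3.1) and (3.2) give both estimates for $f$. The $L^2$-estimate for $\mu$ follows by symmetry of $T-T_h$.

For $x,y\in\Omega_0$ put $G_x=S\delta_x$ and $e_x=G_x-S_h\delta_x$. Then
$$((T-T_h)\delta_y)(x)=(e_x,G_y)+(G_x,e_y)-(e_x,e_y),$$
and $\|e_x\|\le Ch$ by (3.1) and duality. Further, $(e_x,G_y)=(w-R_hw)(x)$ with $w=SG_y$. Let
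$$\Phi(x)=\tfrac1{8\pi}|x|^2\ln|x|$$
be the fundamental solution of $\Delta^2$. The function $w-\Phi(\cdot-y)$ is biharmonic and uniformly bounded in $\Omega$. Therefore $|D^2w|\le C(1+|\ln|\cdot-y||)$ near $\overline{\Omega_1}$, which implies $\|w-I_hw\|_{L^\infty(\Omega_1)}\le Ch^2\ell_h$. Now (3.2) yields the remaining estimate for $T-T_h$.

The definitions give $(\alpha+T)K=T$ and $(\alpha+T_h)K_h=T_h$. Thus $z=(K-K_h)\mu$ solves
$$(\alpha+T_h)z=r:=(T-T_h)(\mu-K\mu).$$
The operator $T_h$ is positive semidefinite and uniformly bounded from $L^2$ to $L^\infty$. Hence $\alpha\|z\|\le\|r\|$ and $\alpha\|z\|_{L^\infty(\Omega_0)}\le\|r\|_{L^\infty(\Omega_0)}+C\|z\|$. The same holds with $f$ in place of $\mu$. $\square$

**Lemma 5.** *Let $\mathcal B\subset\Omega_0$ be $\delta$-separated with at most $N$ points, where $\delta\le1$, and put $\kappa=\sqrt N/\delta$.*

(a) *Any values $|\phi_i|\le1$ are taken on $\mathcal B$ by some $w\in W$ with $\|w\|_a\le C\kappa$.*

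(b) *If $\nu\in\mathcal M_{\mathcal B}$, $\varepsilon\ge0$ and $\operatorname{sgn}(\nu_i)K\nu(x_i)\le\varepsilon$ for all $i$, then*
$$\|K\nu\|_a^2\le\varepsilon|\nu|_{\mathcal M},\qquad\|K\nu\|_a\le C\kappa\varepsilon,\qquad|\nu|_{\mathcal M}\le C\kappa^2\varepsilon.$$

*Proof.* For (a), add bump functions with disjoint supports of radius $c\delta$. In (b), we have $\|K\nu\|_a^2=\langle\nu,K\nu\rangle\le\varepsilon|\nu|_{\mathcal M}$. Part (a) with $\phi_i=\operatorname{sgn}\nu_i$ gives $|\nu|_{\mathcal M}=a(K\nu,w)\le C\kappa\|K\nu\|_a$. Together, these imply the other two inequalities. $\square$

We also recall the embedding [2], for $h\le1$,
$$|w(x)-w(y)|\le Ch\ell_h^{1/2}\|w\|_a\qquad\text{for }w\in W,\ |x-y|\le h.\tag{4.1}$$

## 5. A Gradient Bound for Thin Plate Splines

A *thin plate spline* with finite node set $X=\{x_i\}\subset\mathbb R^2$ is a function
$$s=\sum_i\beta_i\Phi(\cdot-x_i)+\text{an affine function},\qquad\sum_i\beta_i=0,\quad\sum_i\beta_ix_i=0.$$
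If $X$ is not contained in a line, any data on $X$ have a unique interpolant of this form [7]. One has $s\in C^1\cap W^{3,1}_{\rm loc}$ and $\Delta^2s=\sum_i\beta_i\delta_{x_i}$. The moment conditions imply $\nabla s\in L^\infty(\mathbb R^2)$ and $D^2s\in L^2(\mathbb R^2)$.

We call $X$ *$(H,\vartheta)$-nonflat* if for every $x\in X$ and every unit vector $\xi$ there are $x',x''\in X\cap\overline B(x,H)$ with $\xi\cdot(x'-x'')\ge\vartheta H$. This condition concerns the single scale $H$.

**Theorem 6.** *Let $H,\vartheta>0$, and let the finite set $X$ be $\delta$-separated and $(H,\vartheta)$-nonflat. Then every thin plate spline $s$ with nodes $X$ satisfies*
$$\|\nabla s\|_{L^\infty(\mathbb R^2)}\le C(\vartheta)\,H^{1/2}\delta^{-3/2}\max_X|s|.$$

The idea is as follows, for $\delta=1$. Each node acts as a source of bounded strength for Miranda's function. Only nodes at which $s$ is steep matter. These lie near the zero set of $s$, which Kato's inequality controls. In effect, a disc of radius $r$ contains $\mathcal O(r)$ relevant nodes instead of $\mathcal O(r^2)$.

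### 5.1. Miranda's Function

In Lemmas 7–10 we assume that $X$ is $1$-separated, that $\max_X|s|\le1$, and that
$$L:=\|\nabla s\|_{L^\infty(\mathbb R^2)}\ge1.$$
All constants are absolute. We write $d(x)=\operatorname{dist}(x,X)$ and $B_i=B(x_i,\frac12)$, and $(f)_B$ for the mean of $f$ over $B$. The means of $1/d$ over discs of radius at least $\frac12$ are uniformly bounded. Let $\zeta_i\in C_c^\infty(B_i)$ be translates of a fixed radial function with $0\le\zeta_i\le1$ and $\zeta_i(x_i)=1$.

Define
$$P=|\nabla s|^2-s\Delta s,\qquad Q=2|D^2s|^2-(\Delta s)^2=(\partial_{11}s-\partial_{22}s)^2+4(\partial_{12}s)^2.$$
The product rule gives Miranda's identity in the sense of distributions,
$$\Delta P=Q-\sum_is(x_i)\beta_i\delta_{x_i}.\tag{5.1}$$

We smooth with the probability density $\varrho(x)=e^{-|x|}/(2\pi)$ and put
$$\hat f=f*\varrho,\qquad\varrho_X=\sum_i\varrho(\cdot-x_i),\qquad\Pi=\max_{\{d\le1\}}\hat P.$$
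Note that $|\nabla\varrho|=\varrho$, and that $\varrho$ varies by a bounded factor on every disc of radius one.

**Lemma 7.** *We have $\hat P\in C^2(\mathbb R^2)$ and*
$$\widehat{|P|}\le CL^2,\qquad\Delta\hat P\ge\tfrac12\hat Q-C\varrho_X,\tag{5.2}$$
$$P\le\Pi+CL(1+1/d),\qquad\hat P\le\Pi+CL.\tag{5.3}$$

*Proof.* Clearly $|s|\le1+Ld$. Interior estimates for the biharmonic function $\nabla s$ give $|D^2s|\le CL/d$. Hence $|P|\le CL^2(1+1/d)$, which proves the first inequality.

Test $\Delta^2s$ with $\zeta_i$. Moving three derivatives onto $\zeta_i$ gives $|\beta_i|\le CL$. Using instead $\Delta^2=(\partial_{11}-\partial_{22})^2+4\partial_{12}^2$ gives $\beta_i^2\le C\int_{B_i}Q$. Thus $\hat Q\ge2c\sum_i\beta_i^2\varrho(\cdot-x_i)$, and (5.1) yields
$$\Delta\hat P\ge\tfrac12\hat Q+\sum_i(c\beta_i^2-|\beta_i|)\varrho(\cdot-x_i)\ge\tfrac12\hat Q-C\varrho_X.$$
By (5.1), $\Delta\hat P$ is Lipschitz continuous, so $\hat P\in C^2$.

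The function $\Gamma(x)=\frac1{2\pi}\int\varrho(y)\ln^+(|y|/|x|)\,dy$ satisfies $\Delta\Gamma=\varrho-\delta_0$ and $0\le\Gamma(x)\le Ce^{-|x|/2}/|x|$. Since $Q\ge0$,
$$P=\hat P-\Gamma*\Delta P\le\hat P+\sum_i|\beta_i|\Gamma(\cdot-x_i)\le\hat P+CL/d.$$
This proves the first part of (5.3) on $\{d\le1\}$. On $\{d>1\}$, the function $P$ is bounded and subharmonic. The maximum principle, which holds for bounded subharmonic functions in planar exterior domains [17, Section 3.6], gives $P\le\Pi+CL$ there. Convolution with $\varrho$ proves the second part. $\square$

**Lemma 8.** *There are $c_0,L_0>0$ such that $L\ge L_0$ implies $\Pi\ge2c_0L^2$.*

*Proof.* Otherwise there are normalized splines $s_k$ with $L_k\ge k$ and $\Pi_k\le L_k^2/k$. Choose $y_k$ with $|\nabla s_k(y_k)|\ge L_k/2$ and a node $z_k$ nearest to $y_k$. Put
$$r_k=\max\{|y_k-z_k|,\tfrac12\},\qquad v_k(x)=\frac{s_k(z_k+r_kx)}{L_kr_k},\qquad\xi_k=\frac{y_k-z_k}{r_k}.$$
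The $v_k$ are $1$-Lipschitz and $v_k(0)\to0$. Along a subsequence, $\xi_k\to\xi$ and $v_k\to v$ locally uniformly, with $|v(x)|\le|x|$.

We claim that $v\not\equiv0$ and that $v$ is biharmonic on a nonempty open set. If $|y_k-z_k|\ge\frac12$ along a subsequence, then $v_k$ is biharmonic in $B(\xi_k,1)$. Otherwise $r_k=\frac12$, and $v_k$ is the sum of a bounded multiple of $\Phi$ and a uniformly bounded biharmonic function in $B(0,2)$. In both cases a subsequence converges in $C^1$ near $\xi$, so $|\nabla v(\xi)|\ge\frac12$. The claim follows.

Let $P_k=|\nabla v_k|^2-v_k\Delta v_k$. By (5.3) and the bound on the means of $1/d$, the positive parts $P_k^+$ tend to zero in $L^1_{\rm loc}$. For $\varepsilon>0$,
$$\Delta\ln(v_k^2+\varepsilon^2)=\frac{4\varepsilon^2|\nabla v_k|^2}{(v_k^2+\varepsilon^2)^2}-\frac{2P_k}{v_k^2+\varepsilon^2}\ge-\frac{2P_k^+}{\varepsilon^2}.$$
Letting $k\to\infty$ and then $\varepsilon\to0$ shows that $\ln|v|$ is subharmonic in $\mathbb R^2$.

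Consequently, $\ln|v|-\ln|x|$ is subharmonic and nonpositive in $\mathbb R^2\setminus\{0\}$. The singularity is removable, and Liouville's theorem shows that this function is constant. So $v$ is a nonzero multiple of $|x|$. Since $\Delta^2|x|=|x|^{-3}$ for $x\neq0$, this contradicts the claim. $\square$

### 5.2. Counting the Steep Nodes

From now on let $L\ge L_0$, and define
$$p=(\hat P/L^2-c_0)^+,\qquad\mathcal D=(|D^2s|^2*\varrho)^{1/2},\qquad b(x)=(\nabla s)_{B(x,1/2)}.$$
Choose $x_*$ with $d(x_*)\le1$ and $\hat P(x_*)=\Pi$. Lemmas 7 and 8 give
$$0\le p\le C,\qquad p(x_*)\ge c_0,\qquad p\le p(x_*)+C/L.\tag{5.4}$$

**Lemma 9.** *After enlarging $L_0$, we have $|\nabla b|\le C\mathcal D$ and*
$$L\le C\big(|b|+(1+d)\mathcal D\big)\qquad\text{on }\{p>0\}.\tag{5.5}$$
*Moreover, for every compactly supported $\omega\in W^{1,1}(\mathbb R^2)$ with $\omega\ge0$,*
$$\int\omega\,p\,\varrho_X\le C\int|\nabla\omega|+C\int\omega\,\big(|\nabla p|+p\mathcal D/L\big).\tag{5.6}$$

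*Proof.* Let $m(y)=\|D^2s\|_{L^2(B(y,1/2))}$. Then $|\nabla b(y)|\le Cm(y)\le Ce^{|x-y|/2}\mathcal D(x)$ for all $x,y$. Integration along a segment gives
$$m(y)+|b(y)-b(x)|\le Ce^{|x-y|/2}\mathcal D(x).\tag{5.7}$$
With Poincaré's inequality, we obtain
$$\widehat{|\nabla s|}(x)\le C\int\varrho(x-y)\big(|b(y)|+m(y)\big)\,dy\le C\big(|b(x)|+\mathcal D(x)\big).$$
The Cauchy–Schwarz inequality and $|s|\le1+Ld$ give $\widehat{|s\Delta s|}\le CL(1+d)\mathcal D$. Hence $\hat P\le CL(|b|+(1+d)\mathcal D)$, which proves (5.5).

By Kato's inequality [12], $k=\Delta|s|+|\Delta s|$ is a nonnegative measure. The Poincaré and Sobolev inequalities and $|s(x_i)|\le1$ yield
$$|s(y)-b(x_i)\cdot(y-x_i)|\le1+Cm(x_i)\qquad\text{for }y\in B_i.$$
If $b(x_i)\ne0$, the Laplacian of $y\mapsto|b(x_i)\cdot(y-x_i)|$ is $2|b(x_i)|$ times the length measure on a line through $x_i$. Therefore
$$k(B_i)\ge\int|s|\,\Delta\zeta_i\ge c|b(x_i)|-C\big(1+m(x_i)\big).\tag{5.8}$$

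Let $p(x)>0$. Since $1+d(x)\le2e^{|x-x_i|/2}$, the estimates (5.5), (5.7) and (5.8) give
$$L\le C\big(k(B_i)+1+e^{|x-x_i|/2}\mathcal D(x)\big)\qquad\text{for every }i.$$
For large $L_0$, the term $1$ is absorbed on the left. Multiply by $\varrho(x-x_i)$ and sum over $i$. The discs $B_i$ are disjoint and $\sum_ie^{-|x-x_i|/2}\le C$, so
$$L\varrho_X\le C(\hat k+\mathcal D)\le C\big(\Delta\widehat{|s|}+3\mathcal D\big)\qquad\text{on }\{p>0\}.$$
Now multiply by $\omega p/L$ and integrate by parts once. Since $|\nabla\widehat{|s|}|\le L$ and $p\le C$, we obtain (5.6). $\square$

We introduce two energy densities,
$$E_0=|\nabla p|^2+\frac{p\hat Q}{2L^2},\qquad E=\big(|\nabla p|+p\mathcal D/L\big)^2.$$

**Lemma 10.** *For every compactly supported Lipschitz function $\zeta$,*
$$\int\zeta^2E\le C\int\zeta^2E_0+C\int|\nabla\zeta|^2.\tag{5.9}$$
*For $0<r\le L^2$ and $\omega_r(x)=\ln^+(r/|x-x_*|)$,*
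$$\int\omega_rE_0+\pi\Big(p(x_*)^2-(p^2)_{\partial B(x_*,r)}\Big)\le\frac{Cr}{L^2}.\tag{5.10}$$

*Proof.* The field $F=\Delta s\,\nabla s-D^2s\,\nabla s$ satisfies $|D^2s|^2=Q+\operatorname{div}F$ and $|F|\le L|D^2s|$. Hence $\mathcal D^2=\hat Q+\operatorname{div}\hat F$ with $|\hat F|\le L\mathcal D$. Testing with $(\zeta p)^2$ gives
$$\int(\zeta p\mathcal D)^2\le\int\zeta^2p^2\hat Q+2L\int|\zeta p|\,\mathcal D\,|\nabla(\zeta p)|.$$
Young's inequality and $p\le C$ yield (5.9).

Next, $p^2\in W^{2,\infty}_{\rm loc}$, and (5.2) implies
$$E_0\le\tfrac12\Delta(p^2)+CL^{-2}p\varrho_X.\tag{5.11}$$
Fix $r\le L^2$ and let $J=\sup_z\int_{B(z,r)}E$. This is finite because $\nabla\hat P$ and $\mathcal D$ are bounded. By covering, $\int_{B(z,3r)}E\le CJ$.

Take a standard cutoff $\zeta$ between $B(z,r)$ and $B(z,2r)$, and a standard cutoff $\omega$ between $B(z,2r)$ and $B(z,3r)$. Then (5.9), (5.11) and (5.6) give
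$$\int_{B(z,r)}E\le C+C\int\omega E_0\le C+\frac C{L^2}\int\omega p\varrho_X\le C+\frac{Cr}{L^2}\big(1+J^{1/2}\big).$$
Taking the supremum over $z$ shows $J\le C$.

Since $\|\nabla\omega_r\|_{L^1}+\|\omega_r\|_{L^2}\le Cr$, estimate (5.6) now gives $\int\omega_rp\varrho_X\le Cr$. Multiplying (5.11) by $\omega_r$ and applying Green's formula proves (5.10). $\square$

*Proof of Theorem 6.* Let $A=A(\vartheta)\ge\max\{4,L_0\}$ be fixed below. Nonflatness implies $H\ge\delta$ and $\vartheta\le2$. Replacing $\delta$ by $\delta/A$ and rescaling, we may assume
$$\delta=1,\qquad H\ge A,\qquad\max_X|s|\le1.$$
We show that $L^2\ge A^2H$ is impossible for large $A$. Suppose it holds, and put
$$B=B(x_*,2H),\qquad\bar p=(p)_B,\qquad e=\Big(\int_BE\Big)^{1/2}.$$

First, (5.10) for the radii $r\le2H$, together with (5.4), gives
$$c_0^2-C/A^2\le(p^2)_B\le C\bar p.\tag{5.12}$$

Second, (5.10) with $r=4AH\le L^2$, together with (5.4), gives
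$$\int_{B(x_*,2AH)}E_0\le\frac{CAH}{L^2}+\frac CL\le\frac CA.$$
In (5.9), choose the logarithmic cutoff between the radii $2H$ and $2AH$. It has $\int|\nabla\zeta|^2=2\pi/\ln A$, so
$$e^2\le C/\ln A.\tag{5.13}$$

Third, we use nonflatness. Let $b_*=(pb)_B$. We have $|\nabla p|\le E^{1/2}$, $|\nabla(pb)|\le CLE^{1/2}$ and $|b|\le L$. The Sobolev–Poincaré inequality, applied to $pb$ and to $p$, yields
$$\big(|pb-b_*|^4\big)_B^{1/4}+\big(|\bar p\,b-b_*|^4\big)_B^{1/4}\le CLe.\tag{5.14}$$
The function $\bar s(x)=(s)_{B(x,1/2)}$ satisfies $\nabla\bar s=b$, and $|\bar s|\le2L$ on $X$. By (5.14) and Morrey's inequality, the oscillation of $\bar p\,\bar s(x)-b_*\cdot x$ on $B$ is at most $CHLe$.

Since $d(x_*)\le1$, the disc $B$ contains nodes $x',x''$ with $b_*\cdot(x'-x'')\ge\vartheta H|b_*|$. Hence
$$\vartheta|b_*|\le CL(e+1/H).$$
Multiply (5.5) by $p$ and average over $B$, where $1+d\le4H$. With (5.14), we find
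$$L\bar p\le C(p|b|)_B+CH(p\mathcal D)_B\le C|b_*|+CLe\le C\vartheta^{-1}L(e+1/H).$$

Combined with (5.12) and (5.13), this gives $c_0^2\le C\vartheta^{-1}(\ln A)^{-1/2}$, which is false for large $A$. $\square$

Theorem 6 bounds the Lebesgue constant by the power $3/2$ of the mesh ratio.

**Corollary 11.** *Let $D\subset\mathbb R^2$ be a bounded convex domain with inradius $r_D$. Let $X\subset\overline D$ be $\delta$-separated with fill distance $H_X=\max_{\overline D}\operatorname{dist}(\cdot,X)\le r_D/2$. Then every thin plate spline with nodes $X$ satisfies*
$$\|s\|_{L^\infty(D)}\le C(D)\,(H_X/\delta)^{3/2}\max_X|s|.$$

*Proof.* Shrink an inscribed disc towards a node $x$. This gives a disc $\overline B(z,2H_X)\subset\overline D$ within distance $C(D)H_X$ of $x$. The nodes $x^\pm$ nearest to $z\pm2H_X\xi$ satisfy $\xi\cdot(x^+-x^-)\ge2H_X$. Thus $X$ is $(H,\vartheta(D))$-nonflat with $\delta\le H=C(D)H_X$. Apply Theorem 6 and use $|s|\le\max_X|s|+H_X\|\nabla s\|_{L^\infty}$ on $D$. $\square$

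## 6. The Error between $(\mathbb P^N)$ and $(\mathbb P_h)$

### 6.1. The Dual Problem

Let $\mathcal B$ be as in Definition 1 and $\lambda$ as in (1.1). Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ near $\overline{\Omega_0}$. We first transfer Theorem 6 to the form $a$.

**Lemma 12.** *Let $\mathcal A\subset\mathcal B$ and $|\phi_i|\le1$. Let $w$ minimize $\|\cdot\|_a$ among the functions in $W$ with $w(x_i)=\phi_i$ on $\mathcal A$. Then $\|w\|_{L^\infty(\Omega)}\le C\lambda$.*

*Proof.* The bound $C\sqrt N/\delta$ follows from Lemma 5(a).

For the other bound, fix an equilateral triangle of side $H$ that contains $\overline\Omega$ in its interior. Let $X$ consist of $\mathcal A$ and the three corners. This set is $c\delta$-separated and $(H,\sqrt3/2)$-nonflat. Let $s$ be the thin plate spline with values $\phi_i$ on $\mathcal A$ and zero at the corners. By Theorem 6, $|s|\le C\delta^{-3/2}$ on the triangle.

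The support of $\nabla\chi$ has a fixed distance from $X$. Interior estimates for biharmonic functions therefore give
$$\Delta^2(\chi s)=\sum_{x_i\in\mathcal A}\beta_i\delta_{x_i}+f,\qquad\|f\|\le C\delta^{-3/2}.$$
The function $v=w-\chi s\in W$ vanishes on $\mathcal A$. Thus $a(w,v)=0$, and
$$\|v\|_a^2=-a(\chi s,v)=-(\alpha f+\chi s,v)\le C\delta^{-3/2}\|v\|_a.$$
The embedding $W\subset L^\infty(\Omega)$ completes the proof. $\square$

**Lemma 13.** *Under the assumptions of Lemma 5(b), we have $\|K\nu\|_{L^\infty(\Omega)}\le C\lambda\varepsilon$.*

*Proof.* Fix $y\in\Omega$ and $\varsigma\in\{-1,1\}$. Consider the following variant of the dual problem of [16]:
$$(\mathbb P_D)\qquad\min_{v\in W}\ \tfrac12a(v,v)-\varsigma v(y)\quad\text{s.t.}\quad\nu_iv(x_i)\le0\quad\forall x_i\in\mathcal B.$$
Its solution $\tilde u$ has a multiplier $\tilde\mu\in\mathcal M_{\mathcal B}$ with
$$a(\tilde u,v)+\langle\tilde\mu,v\rangle=\varsigma v(y)\quad\forall v\in W,\qquad\tilde\mu_i=|\tilde\mu_i|\operatorname{sgn}\nu_i,\qquad\tilde\mu_i\tilde u(x_i)=0.$$
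Choosing $v=K\nu$ gives
$$\varsigma K\nu(y)=\langle\nu,\tilde u\rangle+\langle\tilde\mu,K\nu\rangle\le\varepsilon|\tilde\mu|_{\mathcal M}.$$

Now take $w$ from Lemma 12 with $\mathcal A=\operatorname{supp}\tilde\mu$ and $\phi_i=\operatorname{sgn}\tilde\mu_i$. Since $\tilde u$ vanishes on $\mathcal A$, we have $a(\tilde u,w)=0$. Choosing $v=w$ gives $|\tilde\mu|_{\mathcal M}=\varsigma w(y)\le C\lambda$. $\square$

### 6.2. The Main Result

**Theorem 14.** *For every problem in $\mathcal C(N,\delta,M)$ and every $h\le h_0$,*
$$\|\bar u_N-\bar u_h\|+\|\bar u_N-\bar u_h\|_{L^\infty(\Omega_0)}\le C\min\Big\{h\ell_h,\ \frac{\sqrt N}{\delta}h^2\ell_h^2,\ \frac{h^2\ell_h^2}{\delta^{3/2}}\Big\},$$
$$|\bar\mu_N-\bar\mu_h|_{\mathcal M}\le C\frac N{\delta^2}h^2\ell_h^2.$$
*The constants $C$ and $h_0$ are independent of $N$, $\delta$ and $\mathcal B$.*

*Proof.* Let $\nu=\bar\mu_N-\bar\mu_h$. Lemmas 2 and 3 give
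$$\bar u_N-\bar u_h=K\nu+r,\qquad r=(K-K_h)(u^d+\bar\mu_h).$$
By Lemmas 3 and 4,
$$\|r\|+\|r\|_{L^\infty(\Omega_0)}\le\varepsilon:=Ch^2\ell_h^2.$$

If $\nu_i>0$, then $\bar\mu_{N,i}>0$ or $\bar\mu_{h,i}<0$. In both cases, (2.1) and feasibility give $\bar u_N(x_i)\le\bar u_h(x_i)$. The case $\nu_i<0$ is symmetric. Therefore
$$\operatorname{sgn}(\nu_i)K\nu(x_i)\le\varepsilon\qquad\forall x_i\in\mathcal B.$$

Lemma 13 yields $\|K\nu\|_{L^\infty(\Omega)}\le C\lambda\varepsilon$. Lemma 5(b) yields the estimate for the multipliers. Since $|\nu|_{\mathcal M}\le C$, it also yields $\|K\nu\|_{L^\infty(\Omega)}\le C\sqrt\varepsilon$. The term $r$ obeys both bounds because $\lambda\ge1$ and $\varepsilon\le C$. $\square$

## 7. Sharpness and Implications of Theorem 14

### 7.1. A Family of Problems

After a translation, $Z=[-2r_0,2r_0]^2\subset\Omega_0$ for some $0<r_0\le1$. Fix $g\in C_c^\infty(\Omega)$ with $g(x)=|x|^2$ on $Z$. We use the desired state $u^d=\alpha\Delta^2g+g$, for which $Ku^d=g$. By Lemma 4, the function $\phi=K_hu^d-g$ satisfies
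$$\|\phi\|\le Ch^2,\qquad\|\phi\|_{L^\infty(\Omega_0)}\le Ch^2\ell_h.$$
The following construction exploits the oscillation of $\phi$ inside each element.

**Lemma 15.** *There are $M_0,\eta_0>0$ with the following property. Let $Y=\{y_1,\dots,y_m\}\subset[-r_0,r_0]^2$ be $2\delta$-separated with $\delta\le1$, let $\sigma\in\mathcal M_Y$, and put $\kappa=\sqrt m/\delta$. Assume $h\le h_0$ and $\eta:=\kappa h\ell_h^{3/2}\le\eta_0$. Then there is a problem in $\mathcal C(m,\delta,M_0)$ for which $\nu=\bar\mu_N-\bar\mu_h$ satisfies*
$$\|\bar u_N-\bar u_h-K\nu\|\le Ch^2,\qquad\|K\nu\|_a^2\le Ch^2\ell_h|\nu|_{\mathcal M},\tag{7.1}$$
$$|\langle\sigma,K\nu\rangle|\ge ch^2|\sigma|_{\mathcal M},\tag{7.2}$$
$$|\langle\nu,w\rangle|\le C\eta\kappa h^2\|w\|_a\qquad\text{for all }w\in W\text{ vanishing on }Y.\tag{7.3}$$

*Proof.* We first choose the points. Take an element containing $y_i$, and one of its edges, with endpoints $z',z''$ and midpoint $z$. The element lies in $Z$, and $K_hu^d$ is affine on it. Hence
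$$2\phi(z)-\phi(z')-\phi(z'')=\tfrac12|z'-z''|^2\ge ch^2.$$
We can therefore pick $x_i',x_i''\in\{z,z',z''\}$ with $\sigma_i(\phi(x_i')-\phi(x_i''))\ge ch^2|\sigma_i|$. One of the two families $\{x_i'\}$ and $\{x_i''\}$, which we call $\mathcal B=\{x_i\}$, satisfies
$$\Big|\sum_i\sigma_i\phi(x_i)\Big|\ge ch^2|\sigma|_{\mathcal M}.\tag{7.4}$$
Since $|x_i-y_i|\le h\le\eta_0\delta$, the set $\mathcal B$ is $\delta$-separated for small $\eta_0$. No two of its points lie in adjacent elements, so the discrete multiplier will be unique.

Next we choose the multipliers. Write $\nu=\nu^+-\nu^-$ for the Jordan decomposition. Define $\Psi:\mathcal M_{\mathcal B}\to\mathcal M_{\mathcal B}$ by
$$K\Psi(\nu)=\phi+(K_h-K)\nu^-\qquad\text{on }\mathcal B.$$
By Lemmas 4 and 5(b), this map is well defined and has Lipschitz constant at most $C\kappa^2h^2\ell_h^2\le C\eta^2\le\frac12$. Its fixed point $\nu$ satisfies
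$$|\nu|_{\mathcal M}\le2|\Psi(0)|_{\mathcal M}\le C\kappa^2h^2\ell_h\le C\eta^2.\tag{7.5}$$
Thus $(K_h-K)\nu^-$ is bounded by $C\eta^2h^2$ in $L^2(\Omega)$ and in $L^\infty(\Omega_0)$. It follows that $|K\nu|\le Ch^2\ell_h$ on $\mathcal B$. Lemma 5(b) gives the second part of (7.1), and
$$\|K\nu\|_a\le C\kappa h^2\ell_h.\tag{7.6}$$

Finally we choose the bounds. By the fixed point equation, the states
$$g+K\nu^+\qquad\text{and}\qquad K_hu^d+K_h\nu^-$$
agree on $\mathcal B$. Let $u_i^-$ be their common value at $x_i$. By (7.5), $|u_i^-|\le C_1$ for a fixed constant $C_1$. Put $u_i^+=C_1+2$. The state $(C_1+1)\chi$ satisfies the Slater condition with $\tau=1$, which determines $M_0$.

By Lemmas 2 and 3, the two states above are $\bar u_N$ and $\bar u_h$, with multipliers $\nu^+$ and $\nu^-$. Their difference is $K\nu-\phi-(K_h-K)\nu^-$, which proves the first part of (7.1).

By (4.1) and (7.6), we have $|K\nu(y_i)-\phi(x_i)|\le C(\eta+\eta^2)h^2$. Hence (7.4) implies (7.2) for small $\eta_0$. Estimate (7.3) follows from (4.1) and (7.5). $\square$

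The numbers $u_i^-$ are the values of the function $g+K\nu^+-(1-\chi)$. It is uniformly bounded in $H^2(\Omega)$ and equals $-1$ on $\partial\Omega$. So the bounds in these examples have the regularity assumed in [16].

### 7.2. Lower Bounds

**Theorem 16.** *There are $\delta_*\in(0,\frac13)$ and $c_1\in(0,1)$ such that the following holds for $N\ge3$, $\delta\le\delta_*$ and every mesh of the family with $h\le h_0$.*

(a) *Let $\gamma=\min\{1,N/|\ln\delta|\}$. If $\lambda h\ell_h^{3/2}\le c_1\gamma$, then some problem in $\mathcal C(N,\delta,M_0)$ satisfies*
$$\|\bar u_N-\bar u_h\|\ge c\,\gamma\lambda h^2.$$

(b) *If $N\le\delta^{-2}$ and $\sqrt N\delta^{-1}h\ell_h^{3/2}\le c_1$, then some problem in $\mathcal C(N,\delta,M_0)$ satisfies*
$$|\bar\mu_N-\bar\mu_h|_{\mathcal M}\ge cN\delta^{-2}h^2/\ell_h.$$

*Proof.* (a) Put
$$n=\min\{\lfloor N/3\rfloor,\lfloor r_0/(8\delta)\rfloor\},\qquad t=\delta/\sqrt n,\qquad z_j=((j-1)r_0/n,\,0).$$
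Let $Y$ consist of the $n$ nearly collinear triples
$$z_j-(2\delta,0),\qquad z_j+(0,t),\qquad z_j+(2\delta,0),\qquad j=1,\dots,n.$$
This set is $2\delta$-separated, and $\kappa=\sqrt{3n}/\delta=\sqrt3/t$ satisfies $c\lambda\le\kappa\le\lambda$. Let $\psi_j$ be the measure with weights $-1,2,-1$ on the $j$-th triple, and let $\psi=\sum_j\psi_j$. We claim that
$$|\langle\psi,w\rangle|\le Cnt\gamma^{-1/2}\|w\|_a\qquad\forall w\in W.\tag{7.7}$$

Let $D_j=B(z_j,3\delta)$ and $D_j^*=B(z_j,r_0/(2n))$. The discs $D_j^*\supset D_j$ are disjoint and lie in $Z$. For affine $w$ we have $\langle\psi_j,w\rangle=2t\,\partial_2w$. The Bramble–Hilbert lemma thus gives
$$|\langle\psi_j,w\rangle-2t(\partial_2w)_{D_j}|\le C\delta\|D^2w\|_{L^2(D_j)}.\tag{7.8}$$
Poincaré's inequality on dyadic annuli and the Cauchy–Schwarz inequality give
$$|(\partial_2w)_{D_j}-(\partial_2w)_{D_j^*}|\le C|\ln\delta|^{1/2}\|D^2w\|_{L^2(D_j^*)}.$$
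The discs $D_j^*$ lie in a strip of width $r_0/n$. The trace inequality on horizontal segments [8] therefore gives $\sum_j|(\partial_2w)_{D_j^*}|\le Cn\|w\|_a$. Summing over $j$, we obtain
$$|\langle\psi,w\rangle|\le C\big(\delta\sqrt n+t\sqrt{n|\ln\delta|}+tn\big)\|w\|_a.$$
Since $\delta\sqrt n=tn$ and $n\ge c\gamma|\ln\delta|$, this proves (7.7).

Fix $v\in C_c^\infty(\Omega)$ that equals the second coordinate function on $Z$. Let $K\sigma$, with $\sigma\in\mathcal M_Y$, be the $a$-orthogonal projection of $v$ onto $K\mathcal M_Y$. Then $v-K\sigma$ vanishes on $Y$, so $\langle\psi,K\sigma\rangle=\langle\psi,v\rangle=2nt$. By (7.7),
$$c\gamma\le\|K\sigma\|_a^2=\langle\sigma,v\rangle\le t|\sigma|_{\mathcal M}.$$
Hence $|\sigma|_{\mathcal M}\ge c\gamma\kappa$.

Apply Lemma 15 to this $\sigma$, noting that $\eta\le c_1\gamma$. We have
$$(\alpha\Delta^2v+v,K\nu)=a(v,K\nu)=\langle\sigma,K\nu\rangle+\langle\nu,v-K\sigma\rangle.$$
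Since $\|v-K\sigma\|_a\le\|v\|_a$, estimates (7.2) and (7.3) show that this number has modulus at least $(c\gamma-C\eta)\kappa h^2$. For small $c_1$, we conclude $\|K\nu\|\ge c\gamma\lambda h^2$. The factor $\gamma\lambda\ge1/(\delta|\ln\delta|)$ is large for small $\delta_*$, so (7.1) proves (a).

(b) Take $n=\min\{\lfloor N/3\rfloor,\lfloor r_0/(8\delta)\rfloor^2\}\ge cN$ triples as above, now with $t=0$ and with centers in $8\delta\mathbb Z^2\cap[0,r_0-8\delta]^2$. Apply Lemma 15 with $\sigma=\sum_j\psi_j$. By (7.2) and (7.8),
$$cnh^2\le|\langle\sigma,K\nu\rangle|\le C\delta\sqrt n\,\|K\nu\|_a.$$
The second part of (7.1) gives the assertion. $\square$

### 7.3. The Worst Case Error

Fix $M\ge M_0$. For a given mesh, let $\mathcal E(h,N,\delta)$ be the supremum of $\|\bar u_N-\bar u_h\|$ over $\mathcal C(N,\delta,M)$.

**Corollary 17.** *For all $N\ge3$, $\delta\le\delta_*$ and $h\le h_0$,*
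$$c\,\ell_h^{-7/2}\le\frac{\mathcal E(h,N,\delta)}{\min\{h,\ h^2N^{1/2}\delta^{-1},\ h^2\delta^{-3/2}\}}\le C\ell_h^2.$$

*Proof.* The upper bound is Theorem 14. For the lower bound, put $\lambda_*=c_1/(h\ell_h^{5/2})$.

If $\lambda\le\lambda_*$, then $\delta\ge1/\lambda\ge h$, and hence $\gamma\ge1/\ell_h$. Theorem 16(a) applies and gives $\mathcal E\ge c\lambda h^2/\ell_h$.

Now let $\lambda>\lambda_*$. For small $h_0$, we have $\lambda(N,\delta_*)\le\delta_*^{-3/2}\le\lambda_*$. So there is $\delta'\in(\delta,\delta_*]$ with $\lambda(N,\delta')=\lambda_*$. Since $\mathcal C(N,\delta',M)\subset\mathcal C(N,\delta,M)$, the first case gives $\mathcal E\ge ch\ell_h^{-7/2}$. $\square$

**Remark 18.** We note three consequences.

(i) In two dimensions, the constant $C_{h,N}$ of [16] cannot be bounded uniformly in $\mathcal B$. Three points already reduce the worst case order to one.

(ii) A quasi-uniform distribution of the points does not help. In Theorem 16(a) with $N\ge1/\delta$, enlarge $\mathcal B$ to a maximal $\delta$-separated subset of $\Omega_0$, and impose bounds at the new points so wide that they are inactive. For such sets, which have $N\sim\delta^{-2}$ points, the worst case error is thus $\min\{h,N^{3/4}h^2\}$ up to logarithms.

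(iii) The exponent $3/2$ of $1/\delta$ in Theorem 6 cannot be lowered. A smaller exponent would carry over to Lemma 12 and Theorem 14, contradicting Corollary 17 for $\delta=h^{1/2}$ and $N\ge1/\delta$. The same holds for Corollary 11. To see this, replace the three corners in the proof of Lemma 12 by a fixed finite net in $D\setminus\overline\Omega$, where $D$ is a large disc.
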